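\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=\upshape(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Generic convergence of a proximal subgradient algorithm with
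extrapolation for problems with two nonsmooth terms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of $f+h\circ A-g$ over a closed set, where $f$ is
lower semicontinuous, $h$ has a Lipschitz gradient, and $g$ is weakly convex.
The proximal subgradient algorithm with extrapolation of Pham et al.\ is known
to converge when $g$ has a Lipschitz gradient and a merit function has the
Kurdyka--{\L}ojasiewicz property. We prove that both assumptions can be dropped
for almost every linear term in the objective: every bounded run has finite
length and converges to a lifted stationary point. On average over the linear
term, only $O(\log(1/\eps))$ steps are longer than $\eps$. The finite-length
theorem also holds for the classical difference-of-convex algorithm, with no
strong convexity. If one of the two nonsmooth terms is semi-algebraic, the other
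being arbitrary, the generic rate is linear. Without such a condition,
convergence can be arbitrarily slow for a set of linear terms of positive
measure, even when $f$ and $g$ are continuously differentiable. The main tool is
a quantitative Sard theorem for pairs of convex functions.
\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):}
90C26, 49J52, 65K05, 52A41.

\section{Introduction}

This paper is concerned with the family of structured problems
\begin{equation}\label{eq:P}
\min_{x\in C}\; F_\xi(x):=f(x)+h(Ax)-g(x)-\ip{\xi}{x}, \tag{P$_\xi$}
\end{equation}
indexed by a vector $\xi\in\R^d$, called the \emph{tilt}. Here $C\subseteq\R^d$
is closed, $f\colon\R^d\to(-\infty,+\infty]$ is lower semicontinuous with
$C\cap\dom f\neq\varnothing$, $A$ is linear, and $h$ is differentiable with
$\ell$-Lipschitz gradient. The function $g$ is finite on an open convex set
$\Omega\supseteq C$, and $g+\frac\beta2\|\cdot\|^2$ is convex on $\Omega$ for
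some $\beta\geq0$. With $\xi=0$, this is the model of Pham, Dao, Shah,
Sultanova, Li, and Islam \cite{Pham}. It extends the difference-of-convex (DC)
program \cite{LP18} and includes sparse recovery with nonconvex penalties and
optimal power flow.

The authors of \cite{Pham} introduced a proximal subgradient algorithm with
extrapolation and showed that its cluster points are lifted stationary. For
convergence of the whole sequence they need two more assumptions: $g$ must have
a Lipschitz gradient, and a merit function must have the
Kurdyka--{\L}ojasiewicz (KL) property. The first excludes their own compressed
sensing example, in which $g$ is a multiple of the Euclidean norm. Similar
assumptions appear in \cite{ABS,LHP,WCP}. In the DC setting, Banert and Bo\c{t}
\cite{BB} and Liu, Pong, and Takeda \cite{LPT} allowed a nonsmooth $g$ by
imposing the KL property on a function involving the conjugate of $g$. In this
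approach a linear rate comes from the KL exponent $1/2$, which has been verified
for particular models \cite{LiPong,LPT}. Some restriction is needed for a
theorem that covers every instance. Descent methods can fail to converge on
$C^\infty$ functions \cite{AMA}, and the DC algorithm (DCA) can need almost
$\eps^{-2}$ iterations to reach accuracy $\eps$ \cite{GT}.

One can instead ask what happens for almost every instance. For semi-algebraic
problems, generic tilts make critical points nondegenerate \cite{DIL}, with
consequences for proximal methods \cite{DD}. Outside the semi-algebraic class,
generic strict complementarity is known for lower-$C^2$ functions \cite{DL}.
Logarithmic smoothed complexity bounds have recently been obtained for gradient
descent on smooth objectives under convexity or radial monotonicity \cite{CC}.

The argument of \cite{DL} uses the fact that the graph of a convex
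subdifferential is a $d$-dimensional Lipschitz manifold. With two nonsmooth
terms of opposite signs, one must instead work with the graph of
$\partial\phi-\partial\psi$ for convex $\phi$ and $\psi$, which is not a
manifold in general. This set has been studied in convex geometry. Using the cap
coverings of Ewald, Larman, and Rogers \cite{ELR} and a construction of Pavlica
and Zaj\'{\i}\v{c}ek \cite{PZ}, Fu, Pokorn\'y, and Rataj \cite{FPR} showed that
the graph of the differential of a DC function is $d$-dimensional in the sense
of Minkowski content. Such results concern exact critical points. To control the
length of a run or its number of steps, we need approximate critical points and
their values at all scales.

We prove an estimate of this kind (Theorem~\ref{t:sard}) and deduce the
following results.
\begin{enumerate}
\item With no further assumption on the data, for almost every $\xi$, every
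bounded run of the algorithm of \cite{Pham} with step sizes bounded away from
zero has finite length and converges to a lifted stationary point
(Theorem~\ref{t:full}). The analogous statement holds for the DCA applied to
any two closed convex functions (Theorem~\ref{t:dca}).
\item The worst run in a given ball has, on average over $\xi$, only
$O(\log(1/\eps))$ steps longer than $\eps$ (Theorem~\ref{t:count}). In each
fixed dimension, the bound has the optimal order in $\eps$ and in the size of
the tilt (Section~\ref{s:lower}).
\item If $g$ is piecewise smooth, or if $f$ and $C$ are semi-algebraic, then
convergence is linear for almost every $\xi$. The other nonsmooth term can be
arbitrary (Theorem~\ref{t:linear}).
\item If both terms are arbitrary, there is no generic rate of any kind for the
last iterate (Theorem~\ref{t:slow}). Thus (i) and (ii) hold in a regime where
the usual KL and error bound arguments fail on sets of tilts of positive
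measure.
\end{enumerate}

Section~\ref{s:prelim} collects notation and standard facts.
Section~\ref{s:sard} studies approximate critical points, and
Section~\ref{s:algo} contains the convergence analysis. Section~\ref{s:cases}
gives two examples on sharpness, and Section~\ref{s:concl} concludes.

\section{Preliminaries}\label{s:prelim}

We write $\B_r$ for the closed ball of radius $r$ centered at the origin, $|S|$
for the Lebesgue measure of $S$, $\iota_S$ for its indicator function, and
$\partial_L$ for the limiting subdifferential \cite{RW}. The notation
$y_n=O(r_n)$ means that $\|y_n\|$ is at most a constant times $r_n$ for all
large $n$. For a nonempty compact convex set $U$ and a unit vector $e$, we
denote by $U^e$ the set of maximizers of $\ip{e}{\cdot}$ on $U$.

For a proper function $\phi$, a point $x\in\dom\phi$, and $\eps\geq0$, let
\[
\partial_\eps\phi(x):=\{a:\ \phi(y)\geq\phi(x)+\ip{a}{y-x}-\eps
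\text{ for all }y\},\qquad \partial\phi:=\partial_0\phi .
\]
If $\phi$ is finite and convex, these sets are nonempty, compact, and convex,
and the relation $a\in\partial_\eps\phi(x)$ is closed in $(\eps,x,a)$. They lie
in $\B_\Lambda$ if $\phi$ is $\Lambda$-Lipschitz. The proximal operator
$\prox_\phi=(\mathrm{Id}+\partial\phi)^{-1}$ of a finite convex function is
$1$-Lipschitz.

\begin{lemma}[Approximate subgradients]\label{l:eps}
Let $\phi\colon\R^d\to\R$ be convex and let $a\in\partial_\eps\phi(x)$.
\begin{enumerate}
\item\label{l:mono} If $\hat a\in\partial\phi(\hat x)$, then
$\ip{a-\hat a}{x-\hat x}\geq-\eps$.
\item\label{l:prox} $\|\prox_\phi(x+a)-x\|\leq\sqrt\eps$.
\item\label{l:dilate} If $a_0\in\partial\phi(x)$ and $\lambda\geq1$, then
$\partial_{\lambda\eps}\phi(x)-a_0\subseteq\lambda(\partial_\eps\phi(x)-a_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding the two subgradient inequalities gives \ref{l:mono}. For \ref{l:prox},
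take $\hat x=\prox_\phi(x+a)$ and $\hat a=x+a-\hat x$. For \ref{l:dilate},
average the inequalities for a $\lambda\eps$-subgradient and for $a_0$ with
weights $1/\lambda$ and $1-1/\lambda$.
\end{proof}

\begin{lemma}[Truncation]\label{l:trunc}
Let $\phi_0$ be a proper, possibly nonconvex, function that has an affine
minorant with slope in $\B_\Lambda$. Let $[\phi_0]_\Lambda$ be the supremum of
all such minorants. Then $[\phi_0]_\Lambda$ is finite, convex, and
$\Lambda$-Lipschitz. If $a\in\partial_\eps\phi_0(x)\cap\B_\Lambda$, then
$a\in\partial_\eps[\phi_0]_\Lambda(x)$. If this holds with $\eps=0$, then also
$[\phi_0]_\Lambda(x)=\phi_0(x)$.
\end{lemma}
\begin{proof}
A supremum of $\Lambda$-Lipschitz affine functions that is finite at one point
is finite, convex, and $\Lambda$-Lipschitz. The other claims follow from
$\phi_0(x)+\ip{a}{\cdot-x}-\eps\leq[\phi_0]_\Lambda\leq\phi_0$.
\end{proof}

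We use two classical facts about a compact convex set $P\subseteq\R^d$ with
nonempty interior and centroid $o$, due to Minkowski and Radon and to Rogers and
Shephard, respectively (see \cite{Schneider}):
\begin{equation}\label{eq:bodies}
o-\tfrac1d(P-o)\subseteq P,\qquad |P-P|\leq\tbinom{2d}{d}|P|\leq4^d|P|.
\end{equation}
We also use Lusin's theorem, the Lebesgue density theorem, and the following
consequence of Rademacher's theorem and the area formula \cite{Federer}. A
locally Lipschitz map $T$ from an open subset of $\R^d$ to $\R^d$ sends null
sets to null sets. It also sends the set of points at which it has no invertible
derivative to a null set.

A function is \emph{piecewise $C^{1,1}$} on an open set if that set is a
countable union of embedded $C^2$ submanifolds, of any dimensions, on each of
which the restricted function has a locally Lipschitz derivative. No
compatibility between the pieces is required. By $C^2$ cell decomposition
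\cite{DM}, every finite function definable in an o-minimal structure on the real
field, and in particular every finite semi-algebraic function, has this
property.

Finally, following \cite{Pham}, a point $x\in C$ is \emph{stationary} for
\eqref{eq:P} if $0\in\partial_L(F_\xi+\iota_C)(x)$, and \emph{lifted stationary}
if
\[
\xi\in\partial_L(f+\iota_C)(x)+A^*\nabla h(Ax)-\partial_Lg(x).
\]
The two notions agree when $g$ is strictly differentiable at $x$.

\section{Approximate critical points of a pair of convex functions}
\label{s:sard}

In this section, $\phi,\psi\colon\R^d\to\R$ are convex and $\Lambda$-Lipschitz,
with $\Lambda>0$. We fix $R>0$ and set
\[
m:=8(d+1),\qquad D_\xi:=\phi-\psi-\ip{\xi}{\cdot},\qquad
\crit_\eps(\xi):=\{x:\ \xi\in\partial_\eps\phi(x)-\partial_\eps\psi(x)\}.
\]
The next theorem says that, on average over $\xi$, the $\eps$-critical values of
$D_\xi$ are covered by a bounded number of intervals with length of order
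$\eps$. The bound does not depend on $\eps$. The proof adapts the cap covering
idea of \cite{ELR}, used for DC functions in \cite{PZ,FPR}. Counting nearly
critical values goes back to Yomdin \cite{Yomdin} in the smooth case.

\begin{theorem}[Quantitative Sard theorem]\label{t:sard}
For every $\eps>0$, there are finitely many points $z_i\in\B_R$ and compact sets
$V_i\subseteq\R^d$ such that
\begin{equation}\label{eq:volume}
\sum_i|V_i|\leq(20m)^d\,|\B_\Lambda|
\end{equation}
and, whenever $x\in\crit_\eps(\xi)\cap\B_R$, there is an index $i$ with
\begin{equation}\label{eq:cover}
\xi\in V_i,\qquad \|x-z_i\|^2\leq2m\eps R/\Lambda,\qquad
|D_\xi(x)-D_\xi(z_i)|\leq m\eps .
\end{equation}
\end{theorem}
\begin{proof}
If $\crit_\eps(\xi)\neq\varnothing$, then $\|\xi\|\leq2\Lambda$ and $D_\xi$ is
$4\Lambda$-Lipschitz. So for $\eps>\Lambda R$ we can take the single pair
$z_1=0$, $V_1=\B_{2\Lambda}$. Assume now that $\eps\leq\Lambda R$. Put
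$\theta:=\Lambda/R$ and
\[
\Phi:=\phi+\psi+\tfrac\theta2\|\cdot\|^2,\qquad
P_x:=\partial_{2\eps}\Phi(x)\quad(x\in\B_R).
\]
By strong convexity, $P_x$ contains a ball of radius $2\sqrt{\theta\eps}$. For
$p\in P_x$ and a unit vector $e$,
\[
2R\ip{p}{e}\leq\Phi(x+2Re)-\Phi(x)+2\eps\leq8\Lambda R+2\eps\leq10\Lambda R,
\]
and so $P_x\subseteq\B_{5\Lambda}$. Let $o_x$ be the centroid of $P_x$ and let
$Q_x:=\frac12(o_x+P_x)\subseteq P_x$. The volumes of the sets $Q_x$ are bounded
away from zero. Hence there is a finite maximal family of points $z_i\in\B_R$
for which the sets $Q_{z_i}$ are pairwise disjoint. Define
\[
V_i:=\partial_{m\eps}\phi(z_i)-\partial_{m\eps}\psi(z_i).
\]

To prove \eqref{eq:volume}, take $a_0\in\partial\phi(z_i)$ and
$b_0\in\partial\psi(z_i)$, and put $p_0:=a_0+b_0+\theta z_i$. Both
$\partial_{2\eps}\phi(z_i)-a_0$ and $\partial_{2\eps}\psi(z_i)-b_0$ are
contained in $P_{z_i}-p_0$. Lemma~\ref{l:eps}\ref{l:dilate} gives
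$V_i\subseteq a_0-b_0+\frac m2(P_{z_i}-P_{z_i})$. By \eqref{eq:bodies},
\[
|V_i|\leq(2m)^d|P_{z_i}|=(4m)^d|Q_{z_i}|.
\]
The sets $Q_{z_i}$ are disjoint subsets of $\B_{5\Lambda}$, so
\eqref{eq:volume} follows.

To prove \eqref{eq:cover}, let $x\in\B_R$. By maximality, there are a point
$z=z_i$ and a vector $\bar p\in Q_x\cap Q_z$. The affine function
\[
\Theta(p):=\Phi(z)-\Phi(x)-\ip{p}{z-x}+2\eps
\]
is nonnegative on $P_x$, and $\Theta(\bar p)\leq4\eps$ because $\bar p\in P_z$.
Since $\bar p$ is the midpoint of $o_x$ and a point of $P_x$, we get
$\Theta(o_x)\leq8\eps$. For $p\in P_x$, \eqref{eq:bodies} gives
$\Theta(o_x-\frac1d(p-o_x))\geq0$, that is,
\begin{equation}\label{eq:Theta}
\Theta(p)\leq(d+1)\Theta(o_x)\leq m\eps .
\end{equation}
Now suppose that $\xi=a-b$ with $a\in\partial_\eps\phi(x)$ and
$b\in\partial_\eps\psi(x)$. The numbers
\[
\Theta_1:=\phi(z)-\phi(x)-\ip{a}{z-x}+\eps,\qquad
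\Theta_2:=\psi(z)-\psi(x)-\ip{b}{z-x}+\eps
\]
are nonnegative. Applying \eqref{eq:Theta} to $p=a+b+\theta x\in P_x$ yields
\[
\Theta_1+\Theta_2+\tfrac\theta2\|z-x\|^2\leq m\eps .
\]
This proves the distance bound in \eqref{eq:cover}. It also proves the value
bound, since $D_\xi(z)-D_\xi(x)=\Theta_1-\Theta_2$. Finally, for all $y$,
\[
\phi(y)\geq\phi(x)+\ip{a}{y-x}-\eps=\phi(z)+\ip{a}{y-z}-\Theta_1 .
\]
Thus $a\in\partial_{m\eps}\phi(z)$. Likewise $b\in\partial_{m\eps}\psi(z)$, and
so $\xi\in V_i$.
\end{proof}

For each $\eps>0$, fix such a family and let $N_\eps(\xi)$ be the number of
indices $i$ with $\xi\in V_i$. This is a Borel function of $\xi$, and
\begin{equation}\label{eq:N}
\int_{\R^d}N_\eps(\xi)\,d\xi\leq(20m)^d|\B_\Lambda|.
\end{equation}
Parts (ii) and (iii) of the next corollary are essentially known
\cite{ELR,PZ,FPR}.

\begin{corollary}[Generic tilts]\label{c:generic}
\begin{enumerate}
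\item\label{c:growth} For almost every $\xi$, $N_{2^{-k}}(\xi)=O(k^2)$ as
$k\to+\infty$.
\item\label{c:finite} For almost every $\xi$, the set $\crit_0(\xi)\cap\B_R$ is
finite.
\item\label{c:faces} For nonempty compact convex sets $U,W\subseteq\R^d$, the
set $\bigcup_{\|e\|=1}(U^e-W^e)$ is null.
\end{enumerate}
\end{corollary}
\begin{proof}
By \eqref{eq:N}, the function $\sum_{k\geq1}k^{-2}N_{2^{-k}}$ is integrable,
which gives \ref{c:growth}. By Fatou's lemma,
$\liminf_kN_{2^{-k}}(\xi)<+\infty$ for almost every $\xi$. For such $\xi$,
\eqref{eq:cover} covers $\crit_0(\xi)\cap\B_R$ by a bounded number of
arbitrarily small balls, which gives \ref{c:finite}. For \ref{c:faces}, let
$\phi$ and $\psi$ be the support functions of $U$ and $W$. If
$\xi\in U^e-W^e$, then $te\in\crit_0(\xi)$ for all $t>0$, so $\xi$ lies in the
exceptional set of \ref{c:finite}.
\end{proof}

We next turn Theorem~\ref{t:sard} into a count of iterations. Let $K\geq1$. We
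call $(x_n,E_n)_{n\in\N}$ in $\B_R\times\R$ a \emph{$K$-descent sequence} for
$\xi$ if, for all $n$, we have $\Delta_n:=E_n-E_{n+1}\geq0$ and
\begin{equation}\label{eq:descentseq}
x_{n+1}\in\crit_{K\Delta_n}(\xi),\qquad
0\leq E_{n+1}-D_\xi(x_{n+1})\leq K\Delta_n .
\end{equation}

\begin{lemma}[Counting lemma]\label{l:count}
For every $K$-descent sequence for $\xi$ and every $\eps>0$,
\begin{equation}\label{eq:count}
\#\{n:\ \eps/2<K\Delta_n\leq\eps\}\leq5mKN_\eps(\xi).
\end{equation}
If $N_{2^{-k}}(\xi)=O(k^2)$, then $\sum_n\Delta_n^\nu<+\infty$ for every
$\nu>0$.
\end{lemma}
\begin{proof}
Let $n$ be counted in \eqref{eq:count}. By \eqref{eq:descentseq} and
\eqref{eq:cover}, $E_{n+1}$ lies in one of the $N_\eps(\xi)$ intervals
$D_\xi(z_i)+[-m\eps,(m+1)\eps]$ for which $\xi\in V_i$. If $n<n'$ are both
counted, then $E_{n+1}-E_{n'+1}\geq\Delta_{n'}>\eps/(2K)$. Each interval
therefore accounts for at most $2K(2m+1)+1\leq5mK$ indices.

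Since $E_{n+1}\geq\min_{\B_R}D_\xi$, only finitely many $n$ satisfy
$K\Delta_n>1$. The sum of $(K\Delta_n)^\nu$ over the other indices is at most
$5mK\sum_{k\geq0}2^{-k\nu}N_{2^{-k}}(\xi)$, which is finite.
\end{proof}

When one of the two functions is piecewise smooth, we also obtain an error
bound. The use of Minty's parametrization to transport null sets is borrowed
from \cite{DL}. The main additional point is the control of the directions
normal to a piece, in Step~3 below.

\begin{theorem}[Generic error bound]\label{t:eb}
Suppose that $\phi$ or $\psi$ is piecewise $C^{1,1}$ on an open set $\Omega'$.
Then the following holds for almost every $\xi$. If $\eps_n\to0$,
$x_n\in\crit_{\eps_n}(\xi)$, and $x_n\to\bar x\in\Omega'$, then
\[
\|x_n-\bar x\|^2+|D_\xi(x_n)-D_\xi(\bar x)|=O(\eps_n).
\]
\end{theorem}
\begin{proof}
Replacing $(\phi,\psi,\xi)$ by $(\psi,\phi,-\xi)$ if necessary, assume that
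$\psi$ is piecewise $C^{1,1}$. A countable union of null sets is null, so it
suffices to treat limits $\bar x$ in a set $\{(s,\omega(s)):s\in S\}$ of the
following form. The coordinates $\R^d=\R^k\times\R^{d-k}$ are orthonormal, $S$
is an open ball, $\omega\colon\R^k\to\R^{d-k}$ is $C^2$ with compact support,
and $s\mapsto\psi(s,\omega(s))$ has a Lipschitz gradient on $S$. The cases $k=0$
and $k=d$ are included, with unit mass on $\R^0$. Write $\xi=(\xi^1,\xi^2)$.

\emph{Step 1: The exceptional set.}
Let $\rho$ be $\Lambda$ times a Lipschitz constant of the derivative $\omega'$,
and set
\[
\tilde\phi(s,t):=\phi(s,t+\omega(s))+\tfrac\rho2\|s\|^2,\qquad
\tilde\psi(s,t):=\psi(s,t+\omega(s))+\tfrac\rho2\|s\|^2 .
\]
If $(a^1,a^2)\in\partial_\eps\phi(s,t+\omega(s))$, then $\|a^2\|\leq\Lambda$,
and Taylor's formula for $\omega$ gives
$(a^1+\omega'(s)^*a^2+\rho s,\,a^2)\in\partial_\eps\tilde\phi(s,t)$. The same
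holds for $\psi$. In particular, $\tilde\phi$ and $\tilde\psi$ have subgradients
everywhere and are convex. They are also $\Lambda$-Lipschitz in $t$. Moreover,
if $(s,t+\omega(s))\in\crit_\eps(\xi)$, there exist
\begin{equation}\label{eq:flat}
(a,a')\in\partial_\eps\tilde\phi(s,t),\quad
(b,b')\in\partial_\eps\tilde\psi(s,t)\quad\text{with}\quad
a-b=\xi^1+\omega'(s)^*\xi^2,\quad a'-b'=\xi^2 .
\end{equation}
Let $p:=\tilde\phi(\cdot,0)$, $q:=\tilde\psi(\cdot,0)$, $\pi:=\prox_p$, and
$Z:=\pi^{-1}(S)$. For $z\in Z$ and $w\in\R^{d-k}$, define
\begin{align*}
T(z,w)&:=\big(z-\pi(z)-\nabla q(\pi(z))-\omega'(\pi(z))^*w,\ w\big),\\
U(z)&:=\{a':\ (z-\pi(z),a')\in\partial\tilde\phi(\pi(z),0)\},\\
W(z)&:=\{b':\ (\nabla q(\pi(z)),b')\in\partial\tilde\psi(\pi(z),0)\}.
\end{align*}
The map $T$ is locally Lipschitz. The sets $U(z)$ and $W(z)$ are compact,
convex, and uniformly bounded, and they are nonempty by the convex chain rule.
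The maps $U$ and $W$ have closed graphs over $Z$, so their support functions are
upper semicontinuous in $z$. Hence they are Borel maps for the Hausdorff metric.
By Lusin's theorem, almost all of $Z$ is covered by countably many compact sets
$Z_i\subseteq Z$ on each of which $U$ and $W$ are continuous. Call $(z,w)$
\emph{regular} if
\begin{enumerate}[label=(\alph*)]
\item for some $i$, the point $z$ belongs to $Z_i$ and is a density point of
$Z_i$;
\item $w\notin U(z)^e-W(z)^e$ for every unit vector $e\in\R^{d-k}$;
\item $T$ has an invertible derivative at $(z,w)$.
\end{enumerate}
Condition (a) holds almost everywhere. The subset of $Z_i\times\R^{d-k}$ where
(b) fails is closed, and it is null by Corollary~\ref{c:generic}\ref{c:faces}
and Fubini's theorem. Therefore $T$ sends the nonregular points to a null set.
Fix $\xi$ outside this set.

\emph{Step 2: Tangential directions.}
Write $\bar x=(\bar s,\omega(\bar s))$. By closedness, $\bar x\in\crit_0(\xi)$,
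so \eqref{eq:flat} gives
\[
\bar a:=\nabla q(\bar s)+\xi^1+\omega'(\bar s)^*\xi^2\in\partial p(\bar s).
\]
Thus $\bar z:=\bar s+\bar a$ satisfies $\pi(\bar z)=\bar s$ and
$T(\bar z,\xi^2)=\xi$. It follows that $(\bar z,\xi^2)$ is regular.

Write $x_n=(s_n,t_n+\omega(s_n))$, choose $a_n,a_n',b_n,b_n'$ as in
\eqref{eq:flat}, and put
\[
z_n:=s_n+a_n,\qquad r_n:=(\eps_n+\|t_n\|)^{1/2}\to0 .
\]
Since $\tilde\phi$ and $\tilde\psi$ are $\Lambda$-Lipschitz in $t$, the vectors
$a_n$ and $b_n$ are $(\eps_n+2\Lambda\|t_n\|)$-subgradients at $s_n$ of $p$ and
$q$, respectively. Apply Lemma~\ref{l:eps}\ref{l:prox} to $p$ and to $q$. As
$\nabla q$ is Lipschitz near $\bar s$, we obtain
\[
\pi(z_n)=s_n+O(r_n),\qquad b_n=\nabla q(s_n)+O(r_n).
\]
Together with \eqref{eq:flat}, this gives $z_n\to\bar z$ and
$T(z_n,\xi^2)=\xi+O(r_n)$. By (c),
\begin{equation}\label{eq:tangent}
z_n-\bar z=O(r_n),\quad\text{and hence}\quad
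s_n-\bar s=O(r_n),\quad a_n-\bar a=O(r_n).
\end{equation}

\emph{Step 3: Normal directions.}
We claim that $t_n=O(\eps_n)$. Otherwise, along a subsequence, $t_n\neq0$,
$\eps_n=o(r_n^2)$, and $t_n/r_n^2\to e$ with $\|e\|=1$. We may also assume that
$a_n'\to a'$ and $b_n'\to b'$. Then $a'\in U(\bar z)$, $b'\in W(\bar z)$, and
$a'-b'=\xi^2$.

Let $Z_i$ be given by (a). Then $\dist(z,Z_i)=o(\|z-\bar z\|)$ as $z\to\bar z$,
so \eqref{eq:tangent} provides $\hat z_n\in Z_i$ with $\hat z_n-z_n=o(r_n)$. Put
$\hat s_n:=\pi(\hat z_n)=s_n+O(r_n)$. Given $y\in U(\bar z)$, continuity on
$Z_i$ gives $y_n\in U(\hat z_n)$ with $y_n\to y$.
Lemma~\ref{l:eps}\ref{l:mono}, applied to $\tilde\phi$ at $(s_n,t_n)$ and
$(\hat s_n,0)$, yields
\[
\|s_n-\hat s_n\|^2\leq
\eps_n+\ip{z_n-\hat z_n}{s_n-\hat s_n}+\ip{a_n'-y_n}{t_n}
=\big(\ip{a'-y}{e}+o(1)\big)r_n^2 .
\]
As $y$ is arbitrary, $a'\in U(\bar z)^e$. The choice $y=a'$ also improves our
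estimate to $s_n-\hat s_n=o(r_n)$.

Now let $y\in W(\bar z)$ and choose $y_n\in W(\hat z_n)$ with $y_n\to y$. Since
$b_n-\nabla q(\hat s_n)=O(r_n)$, the same lemma applied to $\tilde\psi$ gives
\[
0\leq\eps_n+\ip{b_n-\nabla q(\hat s_n)}{s_n-\hat s_n}+\ip{b_n'-y_n}{t_n}
=\big(\ip{b'-y}{e}+o(1)\big)r_n^2 .
\]
Hence $b'\in W(\bar z)^e$. This contradicts (b) and proves the claim.

\emph{Step 4: Conclusion.}
We now have $r_n^2=O(\eps_n)$, and \eqref{eq:tangent} gives
$x_n-\bar x=O(r_n)$. Next,
\[
D_\xi(s,\omega(s))=p(s)-\big[q(s)+\ip{\xi^1}{s}+\ip{\xi^2}{\omega(s)}\big].
\]
The expression in brackets has a Lipschitz gradient on $S$, equal to $\bar a$ at
$\bar s$. Since $D_\xi$ is Lipschitz and $\|t_n\|\leq r_n^2$,
\[
D_\xi(x_n)-D_\xi(\bar x)=p(s_n)-p(\bar s)-\ip{\bar a}{s_n-\bar s}+O(r_n^2).
\]
Finally, the subgradient inequalities for $\bar a$ and $a_n$, together with
\eqref{eq:tangent}, show that
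\[
0\leq p(s_n)-p(\bar s)-\ip{\bar a}{s_n-\bar s}
\leq\ip{a_n-\bar a}{s_n-\bar s}+O(r_n^2)=O(r_n^2).\qedhere
\]
\end{proof}

\section{Proximal subgradient algorithm with extrapolation}\label{s:algo}

We recall the method of \cite[Algorithm~3.1]{Pham}, applied to \eqref{eq:P}.

\begin{algorithm}[Proximal subgradient algorithm with extrapolation]
\label{algo}\leavevmode
\begin{description}
\item[Step 1.] Choose $x_{-1}=x_0\in C\cap\dom f$, constants
$\overline\lambda,\overline\mu\geq0$, and $\delta>0$. Put $n=0$.
\item[Step 2.] Choose $g_n\in\partial_Lg(x_n)$ and
\[
0<\tau_n\leq
\big(\beta+2\delta+\ell\|A\|^2(2\overline\lambda+1)+2\overline\mu\big)^{-1},
\qquad \lambda_n\in[0,\overline\lambda],\qquad \mu_n\in[0,\overline\mu\tau_n].
\]
With $u_n=x_n+\lambda_n(x_n-x_{n-1})$ and $v_n=x_n+\mu_n(x_n-x_{n-1})$, find
\[
x_{n+1}\in\argmin_{x\in C}\Big(f(x)+\tfrac1{2\tau_n}
\|x-v_n+\tau_nA^*\nabla h(Au_n)-\tau_n(g_n+\xi)\|^2\Big).
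\]
\item[Step 3.] Increase $n$ by one and return to Step 2.
\end{description}
\end{algorithm}

A \emph{run} is an infinite sequence generated in this way with
$\inf_n\tau_n>0$, a condition also imposed in \cite{Pham}. It has \emph{type}
$(L,R,\sigma)$, for positive $L$, $R$, and $\sigma$, if $\|\xi\|\leq\sigma$ and
if $1/\tau_n\leq L$ and $x_n\in\B_R$ for all $n$. We write
\[
H:=h\circ A,\quad \ell_A:=\ell\|A\|^2,\quad
c:=\tfrac12(\ell_A\overline\lambda+\overline\mu),\quad
w_n:=x_n-x_{n-1},\quad E_n:=F_\xi(x_n)+\big(c+\tfrac\delta2\big)\|w_n\|^2 .
\]
For a run of type $(L,R,\sigma)$, the step size rule gives
\begin{equation}\label{eq:L}
L\geq1/\tau_n\geq\beta+\ell_A+2\delta+4c .
\end{equation}

To each type for which a run exists, we attach a pair of convex functions. Since
$g$ is locally Lipschitz on $\Omega$, the numbers
\[
\Gamma:=\sup\{\|y-\nabla H(x)\|:\ x\in C\cap\B_R,\ y\in\partial_Lg(x)\},\qquad
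\Lambda:=\Gamma+5LR+\sigma
\]
are finite. Let $\phi_0:=f+\iota_{C\cap\B_R}+L\|\cdot\|^2$, which is proper and
bounded below. Let $\psi_0:=g-H+L\|\cdot\|^2$ on $\Omega$ and $\psi_0:=+\infty$
elsewhere, which is convex. Set
\[
\phi:=[\phi_0]_\Lambda,\qquad \psi:=[\psi_0]_\Lambda .
\]
The subgradients of $\psi_0$ on $C\cap\B_R$ have norm at most
$\Gamma+2LR<\Lambda$. By upper semicontinuity of $\partial\psi_0$ and
Lemma~\ref{l:trunc}, $\psi=\psi_0$ on an open set $\Omega'$ with
$C\cap\B_R\subseteq\Omega'\subseteq\Omega$. The pair $(\phi,\psi)$ depends only
on the data and the type, and not on $\xi$ or on the run.

The next lemma refines \cite[Theorem~3.3]{Pham} by keeping the linearization
error of $g$, which is discarded there. This error is also implicit in the merit
functions of \cite{BB,LPT}.

\begin{lemma}[Descent and approximate criticality]\label{l:descent}
Every run satisfies
\begin{equation}\label{eq:decrease}
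\Delta_n:=E_n-E_{n+1}\geq\tfrac\delta2\big(\|w_n\|^2+\|w_{n+1}\|^2\big).
\end{equation}
If the run has type $(L,R,\sigma)$, then $F_\xi(x_n)=D_\xi(x_n)$ for $n\geq1$,
and $(x_n,E_n)_{n\in\N}$ is a $K$-descent sequence for $\xi$ with
$K:=5L/\delta$.
\end{lemma}
\begin{proof}
Put $\eta_n:=\frac1{\tau_n}(\mu_nw_n-w_{n+1})-\nabla H(u_n)+g_n+\xi$. The
minimality of $x_{n+1}$ means that
\begin{equation}\label{eq:proxineq}
f(y)\geq f(x_{n+1})+\ip{\eta_n}{y-x_{n+1}}-\tfrac1{2\tau_n}\|y-x_{n+1}\|^2
\qquad\text{for all }y\in C.
\end{equation}
By weak convexity,
\[
G_n:=g(x_{n+1})-g(x_n)-\ip{g_n}{w_{n+1}}+\tfrac\beta2\|w_{n+1}\|^2\geq0 .
\]
Since $\nabla H$ is $\ell_A$-Lipschitz,
\[
\ip{\nabla H(u_n)}{w_{n+1}}\geq H(x_{n+1})-H(x_n)-\tfrac{\ell_A}2\|w_{n+1}\|^2
-\ell_A\overline\lambda\|w_n\|\|w_{n+1}\|.
\]
Taking $y=x_n$ in \eqref{eq:proxineq} and using the step size rule, we obtain
\begin{align*}
F_\xi(x_n)-F_\xi(x_{n+1})
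&\geq G_n+\tfrac12\big(\tfrac1{\tau_n}-\ell_A-\beta\big)\|w_{n+1}\|^2
-2c\|w_n\|\|w_{n+1}\|\\
&\geq G_n+(c+\delta)\|w_{n+1}\|^2-c\|w_n\|^2 .
\end{align*}
This proves \eqref{eq:decrease} in the stronger form
\begin{equation}\label{eq:strong}
\Delta_n\geq G_n+\tfrac\delta2\big(\|w_n\|^2+\|w_{n+1}\|^2\big).
\end{equation}

Now let the run have type $(L,R,\sigma)$. Put $a_n:=\eta_n+2Lx_{n+1}$ and
$b_n:=a_n-\xi$. By \eqref{eq:L},
\[
\|b_n\|\leq L\|w_{n+1}\|+2c\|w_n\|+\Gamma+2LR\leq\Gamma+5LR ,
\]
so $a_n,b_n\in\B_\Lambda$. Inequality \eqref{eq:proxineq} shows that
$a_n\in\partial\phi_0(x_{n+1})$. By Lemma~\ref{l:trunc},
$a_n\in\partial\phi(x_{n+1})$ and $\phi(x_{n+1})=\phi_0(x_{n+1})$. Hence
$F_\xi(x_{n+1})=D_\xi(x_{n+1})$, and
\[
0\leq E_{n+1}-D_\xi(x_{n+1})\leq\tfrac L4\|w_{n+1}\|^2\leq K\Delta_n .
\]

It remains to show that $b_n\in\partial_{K\Delta_n}\psi(x_{n+1})$. Let
$y\in\Omega$ and $z:=y-x_{n+1}$. The weak convexity inequality at $x_n$ can be
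rewritten as
\[
g(y)\geq g(x_{n+1})-G_n+\ip{g_n-\beta w_{n+1}}{z}-\tfrac\beta2\|z\|^2 .
\]
Since $\beta+\ell_A\leq L$, it follows that
\[
\psi_0(y)-\psi_0(x_{n+1})\geq\ip{b_n-e_n}{z}+\tfrac L2\|z\|^2-G_n
\geq\ip{b_n}{z}-G_n-\tfrac1{2L}\|e_n\|^2,
\]
where
$e_n:=\frac1{\tau_n}(\mu_nw_n-w_{n+1})+\beta w_{n+1}+\nabla H(x_{n+1})-\nabla H(u_n)$.
By \eqref{eq:L}, $\|e_n\|\leq2L\|w_{n+1}\|+\frac L2\|w_n\|$. Therefore
\eqref{eq:strong} gives
\[
G_n+\tfrac1{2L}\|e_n\|^2\leq
G_n+\tfrac{17}8L\big(\|w_n\|^2+\|w_{n+1}\|^2\big)\leq K\Delta_n .
\]
Another application of Lemma~\ref{l:trunc} completes the proof.
\end{proof}

By \eqref{eq:decrease}, $F_\xi(x_n)\leq E_n\leq F_\xi(x_0)$. So a run is bounded
whenever the sublevel set $\{x\in C:F_\xi(x)\leq F_\xi(x_0)\}$ is bounded, as
assumed in \cite{Pham}. We now come to the main result.

\begin{theorem}[Generic full sequential convergence]\label{t:full}
There is a null set $\mathcal N\subseteq\R^d$, depending only on the data of the
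problem, such that, for every $\xi\notin\mathcal N$ and every bounded run of
Algorithm~\ref{algo}, the following statements hold.
\begin{enumerate}
\item $\sum_{n=0}^{+\infty}\|x_{n+1}-x_n\|^\nu<+\infty$ for every $\nu>0$.
\item The sequence $(x_n)_{n\in\N}$ converges to a lifted stationary point $x^*$
of \eqref{eq:P}, and $F_\xi(x_n)\to F_\xi(x^*)$. If $g$ is strictly
differentiable at $x^*$, then $x^*$ is stationary.
\end{enumerate}
\end{theorem}
\begin{proof}
Every bounded run has a type consisting of three integers. Let $\mathcal N$ be
the union, over these countably many types, of the exceptional sets in
Corollary~\ref{c:generic}\ref{c:growth}. Then (i) follows from
Lemmas~\ref{l:count} and~\ref{l:descent}, since
$\|w_{n+1}\|^2\leq2\Delta_n/\delta$.

In particular, $x_n\to x^*\in C$. The vectors $g_n$ and $\eta_n$ are bounded.
Along a subsequence, $g_n\to g^*\in\partial_Lg(x^*)$ and
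$\eta_n\to\eta^*:=g^*+\xi-\nabla H(x^*)$. By \eqref{eq:proxineq} and lower
semicontinuity,
\[
f(y)\geq f(x^*)+\ip{\eta^*}{y-x^*}-\tfrac L2\|y-x^*\|^2
\qquad\text{for all }y\in C.
\]
Thus $x^*\in\dom f$ and $\eta^*\in\partial_L(f+\iota_C)(x^*)$, which is lifted
stationarity. Taking $y=x^*$ in \eqref{eq:proxineq} gives
$\limsup_nf(x_n)\leq f(x^*)$, and hence $F_\xi(x_n)\to F_\xi(x^*)$.
\end{proof}

The next result measures accuracy by $\|w_n\|+\|w_{n+1}\|$. This quantity
controls the stationarity residual. Indeed,
$\eta_n\in\partial_L(f+\iota_C)(x_{n+1})$ by \eqref{eq:proxineq}, and so
\[
\dist\big(\xi,\ \partial_L(f+\iota_C)(x_{n+1})+\nabla H(x_{n+1})
-\partial_Lg(x_n)\big)\leq2L(\|w_n\|+\|w_{n+1}\|).
\]

\begin{theorem}[Logarithmic average complexity]\label{t:count}
Fix a type $(L,R,\sigma)$, a parameter $\delta\in(0,L/2]$, and $\eps\in(0,R]$.
There is a Borel function $\mathcal T_\eps$ on $\B_\sigma$ such that every run
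of this type, with parameter $\delta$ and tilt $\xi$, satisfies
\[
\#\{n\geq1:\ \|x_n-x_{n-1}\|+\|x_{n+1}-x_n\|>\eps\}\leq\mathcal T_\eps(\xi),
\]
and
\[
\frac1{|\B_\sigma|}\int_{\B_\sigma}\mathcal T_\eps(\xi)\,d\xi\leq
200(d+1)\,\frac L\delta\left(\frac{160(d+1)\Lambda}{\sigma}\right)^{d}
\left\lceil\log_2\frac{28\Lambda R}{\delta\eps^2}\right\rceil .
\]
\end{theorem}
\begin{proof}
Let $J$ be the last factor on the right. The function $D_\xi$ is
$3\Lambda$-Lipschitz, so for $n\geq1$,
\[
\Delta_n\leq D_\xi(x_n)-D_\xi(x_{n+1})+\tfrac L4\|w_n\|^2
\leq6\Lambda R+LR^2\leq7\Lambda R .
\]
By \eqref{eq:decrease}, each counted index has
$\Delta_n>\delta\eps^2/4\geq7\Lambda R\,2^{-J}$. Apply \eqref{eq:count} at the
scales $\eps_k:=7K\Lambda R\,2^{-k}$ for $0\leq k<J$. This shows that we can
take $\mathcal T_\eps:=5mK\sum_{k<J}N_{\eps_k}$. The integral bound then follows
from \eqref{eq:N}.
\end{proof}

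\begin{theorem}[Generic linear convergence]\label{t:linear}
Suppose that at least one of the following conditions holds:
\begin{enumerate}[label=\upshape(\alph*)]
\item $g$ is piecewise $C^{1,1}$ on $\Omega$;
\item $f+\iota_C$ is semi-algebraic or, more generally, definable in an
o-minimal structure.
\end{enumerate}
Then, for almost every $\xi$ and every bounded run, with limit $x^*$, there are
$\gamma>0$ and $\rho\in(0,1)$ such that, for all $n\in\N$,
\[
\|x_n-x^*\|\leq\gamma\rho^{n/2},\qquad
|F_\xi(x_n)-F_\xi(x^*)|\leq\gamma\rho^n .
\]
\end{theorem}
\begin{proof}
Fix an integer type. Under (a), $\psi$ is piecewise $C^{1,1}$ on $\Omega'$.
Under (b), $\phi=[\phi_0]_\Lambda$ is definable, and hence piecewise $C^{1,1}$.
In both cases Theorem~\ref{t:eb} applies. Remove $\mathcal N$ and the
exceptional sets of that theorem for all integer types.

For a bounded run, $E_n$ decreases to $E^*:=F_\xi(x^*)=D_\xi(x^*)$. By
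\eqref{eq:descentseq} and Theorem~\ref{t:eb}, there is $K'>0$ such that
$E_{n+1}-E^*\leq K'(E_n-E_{n+1})$ for all large $n$. As in the classical error
bound argument \cite{LT}, this gives $E_n-E^*=O(\rho^n)$ with
$\rho=K'/(1+K')$. By \eqref{eq:decrease}, $\|w_n\|=O(\rho^{n/2})$. Summing over
the tail and using the definition of $E_n$ gives the two estimates.
\end{proof}

The proximal term is not essential to the method of proof. We illustrate this
with the classical DCA \cite{LP18}, for which the decrease of the objective need
not control the step length.

\begin{theorem}[Generic convergence of the DCA]\label{t:dca}
Let $\phi_0,\psi_0\colon\R^d\to(-\infty,+\infty]$ be any proper lower
semicontinuous convex functions. The following holds for almost every $\xi$. If
$(x_n)_{n\in\N}$ and $(y_n)_{n\in\N}$ are bounded and
\[
y_n\in\partial\psi_0(x_n),\qquad y_n+\xi\in\partial\phi_0(x_{n+1})
\qquad\text{for all }n\in\N,
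\]
then $\sum_n\|x_{n+1}-x_n\|^\nu<+\infty$ for every $\nu>0$, and the limit $x^*$
satisfies $\xi\in\partial\phi_0(x^*)-\partial\psi_0(x^*)$.
\end{theorem}
\begin{proof}
Choose positive integers $R$ and $\Lambda$ such that $x_n\in\B_R$ and
$y_n,y_n+\xi\in\B_\Lambda$ for all $n$. Let $\phi:=[\phi_0]_\Lambda$ and
$\psi:=[\psi_0]_\Lambda$. After removing one null set for each pair
$(R,\Lambda)$, we may assume that $N_{2^{-k}}(\xi)=O(k^2)$. Put
$E_n:=D_\xi(x_n)$ and
\[
\chi_n(x):=\big[\phi(x)-\phi(x_{n+1})-\ip{y_n+\xi}{x-x_{n+1}}\big]
+\big[\psi(x)-\psi(x_n)-\ip{y_n}{x-x_n}\big].
\]
By Lemma~\ref{l:trunc}, both brackets are nonnegative, and every $x$ belongs to
$\crit_{\chi_n(x)}(\xi)$. Moreover, $\chi_n$ is convex and
$\chi_n(x_n)+\chi_n(x_{n+1})=E_n-E_{n+1}=\Delta_n$. Thus the entire segment
$[x_n,x_{n+1}]$ lies in $\crit_{\Delta_n}(\xi)$. In particular,
$(x_n,E_n)_{n\in\N}$ is a $1$-descent sequence, and Lemma~\ref{l:count} shows
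that every positive power of $\Delta_n$ is summable.

If $\Delta_n\leq2^{-k}$, Theorem~\ref{t:sard} covers the segment by $O(k^2)$
balls of radius $O(2^{-k/2})$, uniformly in $n$. Consequently
$\|x_{n+1}-x_n\|=O(\Delta_n^{1/3})$, including at indices where $\Delta_n=0$.
This proves the first claim. The second follows because the graphs of
$\partial\phi_0$ and $\partial\psi_0$ are closed.
\end{proof}

\begin{remark}[Scope of the results]\leavevmode
\begin{enumerate}
\item The exceptional sets do not depend on the run. The initial point, the
subgradients, the minimizers of the subproblems, and the parameters may all be
chosen with knowledge of $\xi$.

\item In the compressed sensing model of \cite[Section~4.1]{Pham},
$f=\gamma\|\cdot\|_1$ and $g=\gamma\alpha\|\cdot\|$. This $g$ is smooth on
$\{0\}$ and on its complement. Theorem~\ref{t:linear} therefore gives generic
linear convergence of bounded runs for every loss with a Lipschitz gradient,
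including the Lorentzian loss, and for every closed constraint set. The theorem
also covers the alternating current power flow model of
\cite[Section~4.2]{Pham}, whose feasible set is not polyhedral, provided the
subproblems are solved globally.

\item The word ``lifted'' cannot be removed from Theorem~\ref{t:full}. On $\R$,
take $f(x)=|x|$, $H(x)=x^2/2$, and $g(x)=2\max\{x,0\}$. For every $|\xi|<1$, the
choices $x_n=g_n=0$ define a run. However, $F_\xi(x)=x^2/2-(1+\xi)x$ is not
stationary at $0$.
\end{enumerate}
\end{remark}

\section{Case studies}\label{s:cases}

We now examine the sharpness of Theorems~\ref{t:count} and~\ref{t:linear}. Both
examples use $\overline\lambda=\overline\mu=0$, $\delta=1/2$, and
$A=\mathrm{Id}$.

\subsection{Arbitrarily slow convergence on a set of positive measure}

Theorem~\ref{t:count} bounds the number of long steps but does not say when they
occur. If neither $f$ nor $g$ is piecewise smooth, they can occur arbitrarily
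late.

\begin{theorem}[No generic rate]\label{t:slow}
Let $(\rho_n)_{n\in\N}$ be a positive sequence tending to zero, and let
$C=\R^2$. There are a convex $C^1$ function $f$, a convex quadratic $h$, a
weakly convex $C^1$ function $g$, and a set $\Xi\subseteq\R^2$ of positive
measure with the following property. For each $\xi\in\Xi$, the function $F_\xi$
is coercive, and some run with $\tau_n\in[\frac18,\frac14]$ converges to a
global minimizer $x^*$ while
\[
\|x_n-x^*\|\geq\rho_n\quad\text{and}\quad F_\xi(x_n)-F_\xi(x^*)\geq\rho_n
\qquad\text{for infinitely many }n .
\]
\end{theorem}
\begin{proof}
We write $x=(s,t)$. The first coordinate will converge linearly, while a small
shift depending on it will hold back the second coordinate.

\emph{Step 1: The first coordinate.}
Let $S\subseteq[0,1]$ be compact and nowhere dense with $|S|>0$. A \emph{gap} is
a bounded component of $\R\setminus S$. Define
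$\alpha(s):=\frac12(s-p)^2(q-s)^2$ on each gap $(p,q)$, and $\alpha:=0$
elsewhere. Then $\alpha$ is $C^1$, and $\alpha'$ is $1$-Lipschitz. At the
midpoint of a gap $(p,q)$, we have $\alpha'=0$ and $\alpha=(q-p)^4/32$.

By the density theorem, there are $r_0>0$ and a measurable set $S'\subseteq S$
with $|S'|>0$ such that
\[
\big|S\cap[\xi_1+\tfrac34r,\ \xi_1+\tfrac78r]\big|\geq r/16
\qquad\text{for all }\xi_1\in S',\ r\in(0,r_0].
\]
For each $\lambda>0$, there is $\gamma(\lambda)>0$ such that any two points of
$S$ at distance at least $\lambda$ enclose a gap of length at least
$\gamma(\lambda)$. To see this, divide $[0,1]$ into finitely many intervals of
length at most $\lambda/2$, and choose in each an open subinterval that misses
$S$.

Fix $\xi_1\in S'$. Recursively, let $s_n$ be the midpoint of a gap contained in
$\xi_1+[\frac34r_n,\frac78r_n]$, and put $r_{n+1}:=s_n-\xi_1$. Since
$r_n\geq(3/4)^nr_0$, the gap can be chosen with length at least
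$\gamma((3/4)^nr_0/16)$. Hence there are numbers $\alpha_n>0$, independent of
$\xi_1$, such that
\begin{equation}\label{eq:clock}
\alpha(s_n)\geq\alpha_n,\qquad \alpha'(s_n)=0,\qquad
s_{n+1}=s_n-\tau_n(s_n-\xi_1)\quad\text{with }\tau_n\in[\tfrac18,\tfrac14].
\end{equation}

\emph{Step 2: The data.}
Put $l_0:=1$ and $n_0:=0$. For $j\geq1$, choose $n_j>n_{j-1}$ with
$\rho_{n_j}\leq2^{-j}l_{j-1}/3$, and set
\[
l_j:=\min\{l_{j-1}/3,\ \alpha_0,\dots,\alpha_{n_j}\}.
\]
Construct a Cantor set from $[0,1]$ by keeping, at level $j$, the two end
subintervals of length $l_j$ of each interval of level $j-1$. Consecutive
intervals of level $j$ are at least $l_{j-1}/3$ apart. Let
$\kappa\colon\R\to[0,1]$ be the associated Cantor function. It is continuous and
nondecreasing, increases by $2^{-j}$ across each interval of level $j$, and is
locally constant off the Cantor set. Put $\Psi(t):=\int_0^t\kappa$ and
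\[
f(s,t):=3\Psi(t),\qquad h(s,t):=\tfrac12s^2,\qquad g(s,t):=2\Psi(t-\alpha(s)).
\]
These functions have the required regularity, with $\ell=1$ and $\beta=2$. So
step sizes up to $1/4$ are admissible. Let
$\Xi:=S'\times((\frac12,1)\setminus\mathbb Q)$ and fix $\xi\in\Xi$. Since $\Psi$
is nondecreasing and $\alpha\geq0$,
\begin{equation}\label{eq:minor}
F_\xi(s,t)\geq\tfrac12s^2-\xi_1s+\Psi(t)-\xi_2t,
\end{equation}
with equality for $s\in S$. Thus $F_\xi$ is coercive and is minimized at
$x^*=(\xi_1,t^*)$, where $t^*$ is the unique solution of $\kappa(t^*)=\xi_2$.

By \eqref{eq:clock}, the points $x_n=(s_n,t_n)$ form a run if $t_0:=0$ and
\begin{equation}\label{eq:t}
t_{n+1}+3\tau_n\kappa(t_{n+1})
=t_n+\tau_n\big(2\kappa(t_n-\alpha(s_n))+\xi_2\big).
\end{equation}
By coercivity and \eqref{eq:decrease}, this run is bounded and
$t_{n+1}-t_n\to0$. Also $s_n\to\xi_1$, so $\alpha(s_n)\to0$. Then \eqref{eq:t}
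gives $\kappa(t_n)\to\xi_2$, and therefore $x_n\to x^*$.

\emph{Step 3: A barrier.}
Let $j\geq2$, and let $i$ be the integer with
$(i+1)2^{-j}<\xi_2\leq(i+2)2^{-j}$. Then $1\leq i\leq2^j-2$. Let $b$ be the
right endpoint of the $i$th interval of level $j$, so that $\kappa(b)=i2^{-j}$
and $\kappa(b-l_j)=(i-1)2^{-j}$. If $n\leq n_j$ and $t_n\leq b$, then
$\alpha(s_n)\geq l_j$ and
\[
2\kappa(t_n-\alpha(s_n))+\xi_2\leq\big(2(i-1)+i+2\big)2^{-j}=3\kappa(b).
\]
The left side of \eqref{eq:t} is strictly increasing in $t_{n+1}$, so
$t_{n+1}\leq b$. By induction, $t_{n_j}\leq b$.

On $[b,b+l_{j-1}/3]$, we have $\kappa=i2^{-j}<\xi_2-2^{-j}$. It follows that
$t^*-t_{n_j}\geq l_{j-1}/3\geq\rho_{n_j}$. By \eqref{eq:minor},
\[
F_\xi(x_{n_j})-F_\xi(x^*)\geq\int_{t_{n_j}}^{t^*}(\xi_2-\kappa(t))\,dt
\geq2^{-j}l_{j-1}/3\geq\rho_{n_j}.\qedhere
\]
\end{proof}

\begin{remark}[Failure of the KL argument]
The usual KL argument produces merit values $e_n\geq F_\xi(x_n)-F_\xi(x^*)$ that
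decrease to zero, and a concave desingularizing function $\vartheta$, such that
$(e_n-e_{n+1})\vartheta'(e_{n+1})^2$ is eventually bounded below by a positive
constant. Since $\vartheta'(e)\leq\vartheta(e)/e$, this forces
$e_{n+1}^2=O(e_n-e_{n+1})$, and hence $e_n=O(1/n)$. With $\rho_n=(n+1)^{-1/2}$,
no such merit values exist for the runs in Theorem~\ref{t:slow}, although
Theorems~\ref{t:full} and~\ref{t:count} apply to these data.
\end{remark}

\subsection{A mixed-integer quadratic problem}\label{s:lower}

The factor $(\Lambda/\sigma)^d\log(1/\eps)$ in Theorem~\ref{t:count} cannot be
improved. Fix an integer $j\geq2$, write $x=(y,t)\in\R^{d-1}\times\R$, let
$g=h=0$, and set
\[
C:=\{0,5,\dots,5(j-1)\}^{d-1}\times[0,2j],\qquad
f(y,t):=\tfrac12j^{-d}t^2+t\ip{\zeta}{y},\qquad
\zeta:=\tfrac15(j^{-1},\dots,j^{1-d}).
\]
Take $\tau_n=L=\sigma=1$ and $R=5j\sqrt d$. Then $C\subseteq\B_R$ and
$\Lambda\leq26j\sqrt d$.

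On the grid, $\ip{\zeta}{y}$ takes every value in $[0,1)$ that is an integer
multiple of $j^{1-d}$. So, for each $\xi\in\B_1$ with $0\leq\xi_d<1$, there is a
grid point $y$ with $t^*:=j^d(\xi_d-\ip{\zeta}{y})\in[0,j)$. Start the algorithm
at $(y,t^*+j)$. Since $\|\zeta\|\leq2/(5j)$, replacing $y$ by another grid point
$y'$, at any fixed $t\in[0,2j]$, increases the objective of the subproblem by at
least
\[
\|y'-y\|\big(\tfrac52-1-\tfrac45\big)>0 .
\]
Hence the run keeps $y$ fixed, and
\[
t_n-t^*=j(1+j^{-d})^{-n},\qquad \|x_{n+1}-x_n\|=j^{1-d}(1+j^{-d})^{-n-1}.
\]
As $\eps\downarrow0$, at least $j^d\ln(1/\eps)-O(1)$ steps are longer than
$\eps$, uniformly over these tilts. They fill half of $\B_1$ in measure. Every
function $\mathcal T_\eps$ that bounds the count in Theorem~\ref{t:count}
therefore satisfies
\[
\liminf_{\eps\downarrow0}\ \frac1{\ln(1/\eps)\,|\B_\sigma|}
\int_{\B_\sigma}\mathcal T_\eps(\xi)\,d\xi\ \geq\ \frac{j^d}2
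\ \geq\ \frac12\left(\frac{\Lambda}{26\sqrt d\,\sigma}\right)^d .
\]
Here $L/\delta=2$, so this matches the upper bound up to a factor depending only
on $d$.

\section{Conclusion}\label{s:concl}

For almost every linear term, the standing assumptions of \cite{Pham} already
imply that bounded runs of the extrapolated proximal subgradient algorithm have
finite length. They also imply a logarithmic bound on the average number of long
steps. Neither the KL property nor smoothness of the subtracted term is needed,
and finite length persists for the DCA without strong convexity. Piecewise
smoothness of $g$, or definability of $f+\iota_C$, gives a generic linear rate,
and some such condition is necessary.

These results say nothing about a prescribed tilt such as $\xi=0$, and the
complexity constant is necessarily exponential in the dimension. The slow runs
in Theorem~\ref{t:slow} use variable step sizes. We do not know whether they can
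also occur with constant parameters.

\end{document}
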